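\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\W}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}

\title[Sensitivity exponents for logarithmic McKean--Vlasov SDEs]{Exact sensitivity exponents for McKean--Vlasov SDEs with logarithmic interaction}
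\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the distributionally robust sensitivity, with respect to the initial law, of the McKean--Vlasov SDE with additive noise and logarithmic interaction. The interaction is either repulsive, of any strength, in dimension $d\ge2$, or attractive and subcritical in dimension two (the Keller--Segel model). At every initial law $\mu$ with finite second moment, a $2$-Wasserstein perturbation of size $r$ moves the terminal law, in the worst case, by $r^{\min(1,2\lambda_\mu)+o(1)}$ in $1$-Wasserstein distance. Here $\lambda_\mu$ is a spectral gap which depends on $\mu$ only through the masses of its atoms. If $\lambda_\mu>1/2$, the robust value of a smooth criterion is differentiable at radius zero, and we compute the derivative. If $\lambda_\mu<1/2$, the derivative is infinite for a generic linear criterion. In the plane only the first case occurs, and the flow is Lipschitz in $1$-Wasserstein distance, uniformly in the initial laws and the horizon. In every dimension $d\ge3$ both cases occur, and the exponent at a point mass tends to zero as the repulsion grows.
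\end{abstract}

\maketitle

\section{Introduction}

Distributionally robust optimization (DRO) replaces the value of a criterion under one model by its worst value over a ball of models. For Wasserstein balls, the theory was developed by Esfahani \& Kuhn \cite{EK} and Blanchet \& Murthy \cite{BlM}, among others. Bartl, Drapeau, Ob\l\'oj \& Wiesel \cite{BDOW} computed the derivative of the worst value at radius zero. De Feo, Federico, Gozzi \& Touzi \cite{FFGT} did the same when the uncertain model is the initial law of a McKean--Vlasov SDE and the criterion depends on the terminal law. They assume that the coefficients have bounded Lipschitz derivatives, and they use the gradient process of Buckdahn, Li, Peng \& Rainer \cite{BLPR}.

We ask whether a finite sensitivity is a feature of well-posed mean field diffusions, or a consequence of smooth coefficients. We answer this question for
\begin{equation}\label{eq:sde}
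dX_t=\beta\int_{\R^d}\frac{X_t-y}{|X_t-y|^2}\,\mathsf P_{X_t}(dy)\,dt+\sqrt2\,dB_t,\qquad \mathsf P_{X_0}=\mu,
\end{equation}
where either $d\ge2$ and $\beta\ge0$, or $d=2$ and $-4<\beta<0$. The first case is the mean field log gas, which is the Coulomb gas when $d=2$. The second is the Keller--Segel model in its whole subcritical range. This interaction scales exactly like the noise, so that it is not a perturbation at any time scale. Moreover, every Wasserstein ball contains atomic laws, so that estimates for regular initial densities do not suffice.

Let $S_T\mu$ be the law of $X_T$. Our main result, Theorem \ref{th:main}, states that for every $\mu$ with finite second moment and every $T>0$,
\begin{equation}\label{eq:headline}
\sup_{\W_2(\mu',\mu)\le r}\W_1(S_T\mu',S_T\mu)=r^{\min(1,2\lambda_\mu)+o(1)}\quad(r\to0),
\qquad
\lambda_\mu:=\inf_{x\in\R^d}\lambda\big(\beta\mu(\{x\})\big).
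\end{equation}
The number $\lambda(b)$ is the spectral gap, translations excluded, of the self-similar solution with coupling $b$. When $\lambda_\mu>1/2$, a sensitivity formula of the same form as in \cite{FFGT} holds for all the criteria considered there. When $\lambda_\mu<1/2$, the sensitivity of a generic linear criterion is infinite.

The outcome depends on the dimension. For $d=2$ we prove that $\lambda(b)>1/2$ for all $b>-4$, and deduce that
\[
\W_1(S_T\mu',S_T\mu)\le C(\beta)\,\W_1(\mu',\mu)\qquad\text{for all laws $\mu,\mu'$ and all $T>0$.}
\]
For $d\ge3$ the sensitivity is finite if the atoms of $\mu$ are light enough, in particular if there are none. It is generically infinite as soon as $\mu$ has an atom of mass $m$ with $\beta m>2d(d+2)/(d-2)$, and the exponent in \eqref{eq:headline} tends to zero as $\beta m\to\infty$. This happens although the equation is well posed, the noise is nondegenerate and the free energy is convex. An atom expands into a cloud of radius of order $\sqrt t$, and under strong repulsion the cloud grows faster than it forgets its shape.

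The closest earlier work is that of Bedrossian \& Masmoudi \cite{BM}. Building on Gallagher \& Gallay \cite{GG} and Gallay \& Wayne \cite{GW}, they proved well-posedness of the planar Keller--Segel equation for measure data with subcritical atoms. They also proved Lipschitz dependence in total variation, on a neighborhood, on a time interval and with a constant that depend on the datum. The idea that an atom should be analyzed through the linearization at a self-similar solution comes from these papers, and the spectral gap for Keller--Segel is due to Campos \& Dolbeault \cite{CD}. Total variation does not control the displacement or the splitting of an atom, which are the perturbations that matter here. In other directions, Wang \cite{Wang} obtained derivative formulas when the singular part of the drift does not depend on the law, and Rosenzweig \& Serfaty \cite{RS} studied repulsive Riesz and logarithmic flows from bounded densities. To our knowledge, the exponent \eqref{eq:headline}, the uniform planar estimate and the loss of differentiability for $d\ge3$ are new.

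We do not differentiate trajectories. We work with the adjoint of the linearized Fokker--Planck equation, of which all affine functions are solutions, and we estimate the Hessian of its solutions by rescaling and a Liouville theorem. This way of proving estimates, and the three-point inequality used for the lower bound, follow Simon \cite{Si83,Si97}. The resulting constants are not explicit. At $\lambda_\mu=1/2$ we obtain the exponent but do not decide whether the sensitivity is finite. We also do not prove that $\lambda$ crosses $1/2$ only once.

Section \ref{sec:frame} sets up the equation and defines $\lambda$. Section \ref{sec:main} states the main results and derives the DRO sensitivity. Section \ref{sec:diff} proves the estimates on the dependence on the initial law. Section \ref{sec:appl} estimates $\lambda$ in the plane and in higher dimension.

\section{The underlying framework}\label{sec:frame}

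\subsection{Basic notations}
We write $\cP$ for the probability measures on $\R^d$, $\cP_2$ for those with finite second moment, and $\langle\nu,\varphi\rangle=\int\varphi\,d\nu$. Densities are identified with measures. The Wasserstein distance $\W_p\in[0,\infty]$ is defined between any two nonnegative measures of equal finite mass, and $B_r^2(\mu)=\{\mu'\in\cP_2:\W_2(\mu',\mu)\le r\}$. By duality,
\begin{equation}\label{eq:heat}
\|e^{t\Delta}(\nu_1-\nu_0)\|_1\le Ct^{-1/2}\,\W_1(\nu_0,\nu_1).
\end{equation}
The space $C_0^k$ consists of the $C^k$ functions that vanish at infinity together with their derivatives. We set $Y=L^1\cap C_0$, and $\cD$ is the set of $C^2$ functions with bounded Hessian. Matrices carry the operator norm. Unless stated otherwise, constants depend only on $d$ and $\beta$. Finally,
\[
g(x)=-\log|x|,\qquad K(x)=-\nabla g(x)=\frac{x}{|x|^2},\qquad H_f(x,y)=K(x-y)\cdot(\nabla f(x)-\nabla f(y)).
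\]
We have $|H_f|\le\|\nabla^2f\|_\infty$ and
\begin{equation}\label{eq:K}
\big\||K|*|h|\big\|_\infty\le C\|h\|_1^{1-1/d}\|h\|_\infty^{1/d}.
\end{equation}

\subsection{The McKean--Vlasov equation}
The following assumption is in force throughout.

\begin{assumption}\label{ass:beta}
Either $d\ge2$ and $\beta\ge0$, or $d=2$ and $-4<\beta<0$.
\end{assumption}

The Fokker--Planck equation of \eqref{eq:sde} is
\begin{equation}\label{eq:pde}
\partial_t\rho=\Delta\rho-\beta\dv(\rho\,K*\rho).
\end{equation}
By \eqref{eq:K} and Duhamel's formula it is locally well posed in $Y$, with locally Lipschitz dependence on the datum. It preserves sign and mass. Let $\cS$ be the set of nonnegative solutions $\rho\in C((0,\infty);Y)$ of mass at most one. This set is invariant under the \emph{rescaling at $(t_0,x_0)$},
\[
\rho_t(x)\longmapsto t_0^{d/2}\rho_{t_0t}(x_0+\sqrt{t_0}\,x).
\]
Since $K$ is odd, the usual symmetrization (see \cite{Sch}) gives
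\begin{equation}\label{eq:weak}
\frac d{dt}\langle\rho_t,f\rangle=\langle\rho_t,\Delta f\rangle+\frac\beta2\iint H_f(x,y)\rho_t(x)\rho_t(y)\,dx\,dy.
\end{equation}
This holds for bounded $f\in\cD$ and, by truncation, for all $f\in\cD$ if second moments are finite.

\begin{lemma}\label{lem:apriori}
{\rm(i)} Solutions with nonnegative data in $Y$ of mass at most one are global. Every $\rho\in\cS$ is smooth, and
\[
\|\nabla^k\rho_t\|_1+t^{d/2}\|\nabla^k\rho_t\|_\infty\le C_kt^{-k/2},\qquad t>0,\ k\ge0.
\]
For $\beta\ge0$ and $k=0$, the constant depends only on $d$.

{\rm(ii)} Every $\rho\in\cS$ has a narrow limit $\rho_0$ at $t=0$, called its trace, and $\W_p(\rho_t,\rho_0)\le C_p\sqrt t$ for $1\le p<\infty$.

{\rm(iii)} Every sequence in $\cS$ has a subsequence that converges in $C^\infty_{\rm loc}((0,\infty)\times\R^d)$ to an element of $\cS$, whose trace is the vague limit of the traces. Every nonnegative measure of mass at most one is a trace.
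\end{lemma}

\begin{proof}
(i) It suffices to prove $\|\rho_t\|_\infty\le Ct^{-d/2}$ for data in $Y$. The derivative bounds then follow from Duhamel's formula, \eqref{eq:K} and scaling. For $\rho\in\cS$, one starts at time $\eps$ and lets $\eps\to0$.

If $\beta\ge0$, then $\dv K\ge0$ gives $\frac d{dt}\int\rho^p\le-p(p-1)\int\rho^{p-2}|\nabla\rho|^2$ for $p\ge2$. The bound follows from Nash's inequality \cite{Nash} by iteration on $p$, as for the heat equation.

Let $d=2$ and $\beta=-\chi$ with $0<\chi<4$. Normalizing the mass to one only decreases $\chi$. We use a two-particle computation in the spirit of \cite{Wei,FT}. Let $X_1,X_2,X_3$ be independent with law $\rho_t$, let $a_i=X_i-X_{i+1}$ cyclically, and put $J(t,s)=\E e^{-s|a_1|^2}$. Then
\[
\partial_tJ=-(8-2\chi)sJ-8s^2\partial_sJ-\frac{2\chi s}3\,\E\Big[\sum_ie^{-s|a_i|^2}a_i\cdot\sum_i|a_i|^{-2}a_i\Big].
\]
The scalar product is nonnegative, as observed in \cite{FT}. Indeed, if $|a_1|\le|a_2|\le|a_3|$, then $\sum a_i=0$ shows that both sums are nonnegative combinations of $a_1$ and $-a_3$, and that $a_1\cdot a_3\le0$. Integration along $\dot s=8s^2$ now gives $J(t,s)\le(1+8st)^{-(1-\chi/4)}$. Hence, for each $\eta>0$, there is $c_\eta>0$ such that every disc of radius $c_\eta\sqrt t$ has $\rho_t$-mass at most $\eta$.

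Let $M$ be the supremum of $t\|\rho_t\|_\infty$ on a compact interval $[0,T]$ of existence. By \eqref{eq:K},
\[
\|K*\rho_t\|_\infty\le t^{-1/2}\big(C\sqrt{\eta M}+c_\eta^{-1}\big).
\]
A planar diffusion whose drift is bounded by $L$ on $[t/2,t]$ has density at most $C(t^{-1}+L^2)$ at time $t$, by scaling and the Gaussian upper bound \cite{Ar}. Therefore $M\le C(1+\eta M+c_\eta^{-2})$, and we choose $\eta$ small.

(ii) By (i) and \eqref{eq:K}, the drift $\beta K*\rho_t$ is smooth and bounded by $Ct^{-1/2}$. The SDE with this drift, started from $\rho_s$ at time $s>0$, gives $\W_p(\rho_t,\rho_s)\le C_p\sqrt t$ for $t>s$. Let $s\to0$.

(iii) Compactness follows from (i). The contribution of $|x-y|>R$ to $K*\rho_t(x)$ is at most $1/R$, so that the drift passes to the limit. The limit inherits the bounds in (i), and thus belongs to $\cS$. The traces converge by (ii). For the last assertion, start from $e^{\Delta/n}\mu$.
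\end{proof}

By a solution of \eqref{eq:sde} we mean a weak solution whose marginal flow belongs to $\cS$. Since the drift is smooth for $t>0$ and integrable at $t=0$, an element of $\cS$ of mass one determines exactly one such solution in law. We therefore work with marginal flows only. For a trace $\mu\in\cP_2$, \eqref{eq:weak} gives
\begin{equation}\label{eq:moment}
\langle\rho_t,|x|^2\rangle=\langle\mu,|x|^2\rangle+(2d+\beta)t.
\end{equation}

\subsection{Point sources}

\begin{lemma}\label{lem:dirac}
Let $m\in[0,1]$ and $b=\beta m$. There is a unique bounded probability density $U_b$ with finite second moment such that
\begin{equation}\label{eq:U}
U_b=e^{-\Psi},\qquad \Psi=\tfrac14|x|^2+b\,g*U_b+{\rm const}.
\end{equation}
It is radial. The only element of $\cS$ with trace $m\delta_z$ is $mt^{-d/2}U_b((x-z)/\sqrt t)$.
\end{lemma}

\begin{proof}
The kernel $g$ is nonnegative definite on functions of zero mass. For $b\ge0$, two solutions of \eqref{eq:U} thus satisfy
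\[
\int(U-U')\log(U/U')=-b\langle U-U',g*(U-U')\rangle\le0,
\]
and coincide. For $d=2$ and $-4<b<0$, we use that the Keller--Segel equation in self-similar variables has only one stationary solution of finite free energy and given mass $-2\pi b<8\pi$; see \cite[Proposition 1]{BM}. Uniqueness implies radial symmetry.

The rest is the entropy argument of \cite{GW}. Let $m>0$, let $\rho$ have trace $m\delta_z$, and put $u_\tau(x)=m^{-1}t^{d/2}\rho_t(z+\sqrt t\,x)$ with $t=e^\tau$. By Lemma \ref{lem:apriori}, all derivatives and moments of $u_\tau$ are bounded on $\tau\in\R$. By interpolation, the orbit is precompact in the Schwartz space. The free energy
\[
\mathcal F(u)=\int u\log u+\frac14\int|x|^2u+\frac b2\langle u,g*u\rangle
\]
is bounded along the orbit, and its derivative is $-\int u|\nabla(\log u+|x|^2/4+b\,g*u)|^2$. This derivative tends to zero along sequences $\tau\to+\infty$ and $\tau\to-\infty$. The corresponding limit points solve \eqref{eq:U}. Thus $U_b$ exists, and $\mathcal F(u_\tau)$ tends to $\mathcal F(U_b)$ at both ends. It is therefore constant, and $u_\tau=U_b$.
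\end{proof}

\subsection{The spectral gap}
Write $U=U_b$, and set
\[
\cX=\Big\{w\in L^2(dx/U):\int w=0\Big\},\qquad \cX^0=\Big\{w\in\cX:\int xw=0\Big\}.
\]
On $\cX$ consider the two quadratic forms
\[
\cH(w)=\int\frac{w^2}U+b\langle w,g*w\rangle,\qquad
\|w\|_{-1}^2=\sup\Big\{\langle w,F\rangle^2:\int|\nabla F|^2U\le1\Big\}.
\]
They are the second variation of $\mathcal F$ and the linearized Wasserstein metric at $U$.

\begin{definition}
We set $\lambda(b)=\inf\{\cH(w)/\|w\|_{-1}^2:\ w\in\cX^0\setminus\{0\}\}$, and
\[
\lambda_\mu=\inf_{x\in\R^d}\lambda\big(\beta\mu(\{x\})\big),\qquad \mu\in\cP.
\]
\end{definition}

Hermite polynomials give $\lambda(0)=1$. Hence $\lambda_\mu\le1$, with equality if $\mu$ has no atoms.

\begin{lemma}\label{lem:spec}
Let $b=\beta m$ with $m\in[0,1]$. There are a complete system $(w_j)$ in $\cX^0$ and numbers $0<\lambda(b)=\lambda_1(b)\le\lambda_2(b)\le\cdots$ such that
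\begin{equation}\label{eq:eig}
\Big\langle w_j,\ \Delta F-\tfrac12x\cdot\nabla F+b\int H_F(\cdot,y)U(y)\,dy\Big\rangle=-\lambda_j(b)\langle w_j,F\rangle,\qquad F\in\cD.
\end{equation}
\end{lemma}

\begin{proof}
Since $\iint g(x-y)^2U(x)U(y)<\infty$, the form $\cH$ is a compact perturbation of the squared norm of $\cX$. It is positive definite. This is clear for $b\ge0$. For $b<0$ it follows from inequality \eqref{eq:half} below, whose proof uses only \eqref{eq:U} and radial symmetry. Thus $\cH$ defines an equivalent inner product.

The functions $\nabla\Psi-x/2$ and $\nabla^2\Psi$ are bounded, so that $H^1(U)$ embeds compactly in $L^2(U)$. The form $\|\cdot\|_{-1}^2$ is therefore compact on $\cX$, and there is an $\cH$-orthonormal basis of solutions of $\cH(w_j,\cdot)=\lambda_j\langle w_j,\cdot\rangle_{-1}$. Differentiating \eqref{eq:U} gives
\[
\cH(w,\partial_iU)=-\tfrac12\langle w,x_i\rangle=\tfrac12\langle w,\partial_iU\rangle_{-1}.
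\]
So the $\partial_iU$ are eigenvectors with eigenvalue $1/2$, and $\cX^0$ is their orthogonal complement. We keep a basis of eigenvectors of $\cX^0$.

For $F\in\cD$, let $W=-\dv(U\nabla F)\in\cX$. The function paired with $w_j$ in \eqref{eq:eig} equals $-(W/U+b\,g*W)$. The left side is thus $-\cH(w_j,W)=-\lambda_j\langle w_j,W\rangle_{-1}=-\lambda_j\langle w_j,F\rangle$.
\end{proof}

\subsection{The adjoint equation}
Put $A_hf(x)=\beta\int H_f(x,y)h(y)\,dy$. The adjoint of the linearization of \eqref{eq:pde} along $\rho\in\cS$ is
\begin{equation}\label{eq:adj}
\partial_tf+\Delta f+A_{\rho_t}f=0,\qquad f_T=\varphi\in\cD.
\end{equation}
An \emph{adjoint solution} on $(0,T]$ is a family $f_t\in\cD$, with Hessians bounded locally uniformly in $t\in(0,T]$, such that
\begin{equation}\label{eq:duh}
f_t=e^{(T-t)\Delta}\varphi+\int_t^Te^{(s-t)\Delta}A_{\rho_s}f_s\,ds.
\end{equation}
We show in Section \ref{sec:diff} that it exists, is unique, and converges uniformly as $t\to0$ to the function $f_0$ given by \eqref{eq:duh} with $t=0$.

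\section{Sensitivity of functionals for logarithmic McKean--Vlasov SDEs}\label{sec:main}

We begin with the dependence of the marginal flow on the initial law.

\begin{theorem}\label{th:flow}
Let Assumption \ref{ass:beta} hold.

{\rm(i)} Each $\mu\in\cP$ is the trace of exactly one element of $\cS$, denoted by $(S_t\mu)_{t>0}$. There are $\gamma\in(0,1/2]$ and $C$ such that, for all $T>0$ and $\mu,\mu'\in\cP$, with $r=\W_1(\mu,\mu')$,
\begin{equation}\label{eq:holder}
\|S_T\mu'-S_T\mu\|_1\le C\Big(\frac{r^2}T\Big)^\gamma,\qquad
\W_1(S_T\mu',S_T\mu)\le r+C\sqrt T\Big(\frac{r^2}T\Big)^\gamma.
\end{equation}
If $\lambda(\beta m)>1/2$ for all $m\in[0,1]$, one can take $\gamma=1/2$.

{\rm(ii)} Fix $\mu\in\cP$ and $T_0>0$. Then $\lambda_\mu>0$. For every $\gamma\in(0,1/2]$ with $\gamma<\lambda_\mu$, \eqref{eq:holder} holds for all $\mu'\in\cP$ and $T\le T_0$, with a constant depending also on $\mu,T_0,\gamma$.

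{\rm(iii)} Fix $\mu\in\cP_2$ and $T>0$, and let $1/2<\theta<\lambda_\mu$. For $\varphi\in\cD$, let $f$ solve \eqref{eq:adj} along $S_t\mu$. Then $\nabla f_0$ is uniformly continuous, $\|\nabla f_0\|_\infty\le C\|\nabla\varphi\|_\infty$, and
\[
\big|\langle S_T\mu'-S_T\mu,\varphi\rangle-\langle\mu'-\mu,f_0\rangle\big|\le C\|\nabla^2\varphi\|_\infty\W_1(\mu,\mu')^{2\theta},\qquad\mu'\in\cP_2,
\]
where $C$ depends also on $\mu,T,\theta$.
\end{theorem}

The proof is given in Subsection \ref{sub:flow}. For a criterion $\phi:\cP_2\to\R$ and a horizon $T>0$, the robust value is
\[
\Phi(\mu,r)=\sup_{\mu'\in B_r^2(\mu)}\phi(S_T\mu').
\]
The next assumption is implied by the one made on the criterion in \cite{FFGT}.

\begin{assumption}\label{ass:phi}
The map $\phi$ has a linear functional derivative $\delta_\mu\phi(\nu,x)$ which is differentiable in $x$. Each $\partial_x\delta_\mu\phi(\nu,\cdot)$ is uniformly continuous, and for some modulus of continuity $\varpi$,
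\[
\|\partial_x\delta_\mu\phi(\nu',\cdot)-\partial_x\delta_\mu\phi(\nu,\cdot)\|_\infty\le\varpi(\W_2(\nu,\nu')),\qquad \nu,\nu'\in\cP_2.
\]
\end{assumption}

Suppose that $\lambda_\mu>1/2$ and that $\nabla\varphi$ is uniformly continuous. Then $\varphi^\eps=e^{\eps\Delta}\varphi$ belongs to $\cD$, and $\nabla\varphi^\eps\to\nabla\varphi$ uniformly. By Theorem \ref{th:flow}(iii) and linearity, the corresponding gradients $\nabla f_0^\eps$ converge uniformly. We still denote the limit by $\nabla f_0$.

We say that a property holds for \emph{generic} $\varphi\in C_0^2$ if it holds outside a countable union of proper closed linear subspaces. It then holds on a dense $G_\delta$ set.

\begin{theorem}\label{th:main}
Let Assumption \ref{ass:beta} hold, and let $\mu\in\cP_2$ and $T>0$.

{\rm(i)} As $r\to0$,
\[
\sup_{\mu'\in B^2_r(\mu)}\W_1(S_T\mu',S_T\mu)=r^{\min(1,2\lambda_\mu)+o(1)}.
\]

{\rm(ii)} If $\lambda_\mu>1/2$ and $\phi$ satisfies Assumption \ref{ass:phi}, then $\Phi(\mu,\cdot)$ is differentiable at $0$, and
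\begin{equation}\label{eq:formula}
\frac{\partial\Phi}{\partial r}(\mu,0)=\|\nabla f_0\|_{L^2(\mu)},
\end{equation}
where $\nabla f_0$ corresponds to the flow $S_t\mu$ and the terminal value $\varphi=\delta_\mu\phi(S_T\mu,\cdot)$.

{\rm(iii)} If $\lambda_\mu\le1/2$, then for generic $\varphi\in C_0^2$ the criterion $\phi(\nu)=\langle\nu,\varphi\rangle$ satisfies
\[
\Phi(\mu,r)-\Phi(\mu,0)=r^{2\lambda_\mu+o(1)}.
\]
In particular, its sensitivity is infinite if $\lambda_\mu<1/2$.
\end{theorem}

In \eqref{eq:formula}, $\nabla f_0(\xi)$ plays the role of the random variable $(D_\xi X_T^\xi)^*\partial_x\delta_\mu\phi(\mu_T,X_T^\xi)$ of \cite{FFGT}.

\begin{proof}
\emph{Step 1.} We reduce (ii) to a linear criterion. By Theorem \ref{th:flow}(ii), $\W_1(S_T\mu',S_T\mu)\le Cr$ on $B_r^2(\mu)$. By \eqref{eq:moment}, the second moments converge as well when $r\to0$. Hence $\W_2(S_T\mu',S_T\mu)\to0$ uniformly on the ball. Integrating $\delta_\mu\phi$ along the segment from $S_T\mu$ to $S_T\mu'$, and using Assumption \ref{ass:phi}, we get
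\begin{equation}\label{eq:linphi}
\phi(S_T\mu')-\phi(S_T\mu)=\langle S_T\mu'-S_T\mu,\varphi\rangle+o(r)
\end{equation}
uniformly on the ball. Replacing $\varphi$ by $\varphi^\eps$ changes the right side by at most $Cr\|\nabla\varphi-\nabla\varphi^\eps\|_\infty$. It therefore suffices to treat $\phi(\nu)=\langle\nu,\varphi\rangle$ with $\varphi\in\cD$.

\emph{Step 2.} We conclude (ii) by the argument of \cite{BDOW,FFGT}. Let $\xi\sim\mu$ and $\xi'\sim\mu'$ with $\|\xi'-\xi\|_{L^2}\le r$. For each $\eps>0$, uniform continuity gives $|\nabla f_0(x)-\nabla f_0(y)|\le\eps+C_\eps|x-y|$. By Theorem \ref{th:flow}(iii),
\[
\langle S_T\mu'-S_T\mu,\varphi\rangle=\E[\nabla f_0(\xi)\cdot(\xi'-\xi)]+o(r),
\]
uniformly over such pairs. The expectation is at most $r\|\nabla f_0\|_{L^2(\mu)}$. Equality holds for $\xi'=\xi+r\nabla f_0(\xi)/\|\nabla f_0\|_{L^2(\mu)}$, or for $\xi'=\xi$ if this norm vanishes.

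\emph{Step 3.} The upper bounds in (i) and (iii) follow from Theorem \ref{th:flow}(ii). The lower bound in (iii) is Proposition \ref{prop:lower} below. Since functions in $C_0^2$ are Lipschitz, it gives the lower bound in (i) when $\lambda_\mu\le1/2$. When $\lambda_\mu>1/2$, translate $\mu$ by a vector of length $r$. This translates $S_T\mu$ by the same vector.
\end{proof}

\section{Dependence of the solution on the initial law}\label{sec:diff}

For an adjoint solution $f$, we study the quantity
\[
N(t)=t\,\|\nabla^2f_t\|_\infty .
\]
It measures how far $f_t$ is from being affine at the diffusive scale $\sqrt t$.

\subsection{Basic estimates}
Let $\rho\in\cS$. We have $|\nabla_xH_f(x,y)|\le2\|\nabla^2f\|_\infty/|x-y|$. Together with \eqref{eq:K} and Lemma \ref{lem:apriori}, this gives
\begin{equation}\label{eq:A}
\|A_{\rho_t}f\|_\infty\le C\min\big\{\|\nabla^2f\|_\infty,\,t^{-1/2}\|\nabla f\|_\infty\big\},\qquad
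|\nabla A_hf|\le2|\beta|\,\|\nabla^2f\|_\infty\,|K|*|h|.
\end{equation}
Substituting $y=x-z$ before differentiating, we also get
\begin{equation}\label{eq:Ak}
\|\nabla^kA_{\rho_t}f\|_\infty\le C_k\sum_{j=2}^{k+1}t^{-(k+2-j)/2}\|\nabla^jf\|_\infty,\qquad k\ge1.
\end{equation}

\begin{lemma}\label{lem:basic}
For $\varphi\in\cD$ there is a unique adjoint solution on $(0,T]$. It is smooth for $t<T$. For some $\kappa=\kappa(d,\beta)$,
\begin{gather}
N(t)\le C(s/t)^\kappa N(s)\quad(t\le s\le T),\qquad
t^{k/2}\|\nabla^kf_t\|_\infty\le C_kN(2t)\quad(k\ge2,\ 2t\le T),\label{eq:crude}\\
N(T/2)+\int_{T/2}^T\|A_{\rho_t}f_t\|_\infty dt\le C[\varphi]_T,\qquad
[\varphi]_T:=\min\big\{\|\varphi\|_\infty,\sqrt T\|\nabla\varphi\|_\infty\big\}.\label{eq:layer}
\end{gather}
\end{lemma}

\begin{proof}
By scaling, take $T=1$ and consider $t\in[1/2,1]$. By \eqref{eq:A} and \eqref{eq:Ak}, \eqref{eq:duh} is a linear Volterra equation whose kernel is bounded by $C(s-t)^{-1/2}$ in each of the seminorms $\|\nabla\cdot\|_\infty$ and $\sum_{j=2}^k\|\nabla^j\cdot\|_\infty$. Picard iteration gives existence and uniqueness. It also shows that these seminorms are propagated from time $s$ to time $t<s$ up to a constant, and that one derivative is gained at the cost of a factor $C(s-t)^{-1/2}$, as for the heat equation. In particular,
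\[
\|\nabla f_t\|_\infty\le C(1-t)^{-1/2}[\varphi]_1,\qquad N(1/2)\le C\|\nabla f_{3/4}\|_\infty .
\]
This proves \eqref{eq:layer}. Gaining derivatives on successive subintervals gives the second bound in \eqref{eq:crude}. Iterating over dyadic intervals gives the first.
\end{proof}

Let $\rho'$ be another solution of \eqref{eq:pde} on $[s,T]$, and let $f$ be an adjoint solution along $\rho$. Subtracting the two identities \eqref{eq:weak}, we find
\begin{equation}\label{eq:identity}
\frac d{dt}\langle\rho'_t-\rho_t,f_t\rangle=\frac\beta2\iint H_{f_t}\,(\rho_t'-\rho_t)\otimes(\rho'_t-\rho_t),
\end{equation}
provided that $\varphi$ is bounded or that second moments are finite. Consequently,
\begin{equation}\label{eq:taylor}
\big|\langle\rho'_T-\rho_T,\varphi\rangle-\langle\rho'_s-\rho_s,f_s\rangle\big|\le C\int_s^TN(t)\,\|\rho'_t-\rho_t\|_1^2\,\frac{dt}t.
\end{equation}

\subsection{Compactness and a Liouville theorem}
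An adjoint solution on $(0,\infty)$ is one whose restriction to each $(0,T]$ is an adjoint solution.

\begin{lemma}\label{lem:compact}
Let $f^n$ be adjoint solutions along $\rho^n\in\cS$ up to times $T_n\le\infty$. Suppose that $T_n/t_n\to\infty$, $\theta_n\to\theta$, $N_n(t_n)>0$, and
\[
N_n(t)\le L(t/t_n)^{\theta_n}N_n(t_n)\qquad\text{for }t_n\le t\le T_n.
\]
Choose $x_n$ with $t_n|\nabla^2f^n_{t_n}(x_n)|\ge N_n(t_n)/2$, and set
$\tilde f^n_t(x)=f^n_{t_nt}(x_n+\sqrt{t_n}x)/N_n(t_n)$.
Along a subsequence, the rescalings of $\rho^n$ at $(t_n,x_n)$ converge to some $\rho\in\cS$, and $\nabla^2\tilde f^n$ converges locally uniformly to the Hessian of an adjoint solution $f$ along $\rho$ on $(0,\infty)$. It satisfies $N(1)\ge1/2$, and $N(t)\le Lt^\theta$ for $t\ge1$.
\end{lemma}

\begin{proof}
The function $\tilde f^n$ is an adjoint solution along the rescaled density $\tilde\rho^n$. Affine functions solve \eqref{eq:adj}, so we may assume $\nabla\tilde f^n_1(0)=0$. By \eqref{eq:Ak} and \eqref{eq:crude}, $\nabla^{k+1}\tilde f^n$ and $\partial_t\nabla^k\tilde f^n$ are bounded for each $k\ge1$, uniformly in $x$ and locally uniformly in $t>0$. We extract a subsequence along which $\tilde\rho^n\to\rho$ and $\nabla\tilde f^n\to\nabla f$ locally, with all space derivatives.

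By \eqref{eq:A}, the region $|x-y|>R$ contributes $O(1/R)$ to $\nabla A_{\tilde\rho^n_t}\tilde f^n_t(x)$. Mass escaping to infinity is thus harmless, and the gradient of \eqref{eq:adj} passes to the limit. We fix $f_t(0)$ so that \eqref{eq:adj} holds at $x=0$. Then $f$ is a classical solution of quadratic growth, and hence satisfies \eqref{eq:duh}.
\end{proof}

Along the point source solution with trace $m\delta_z$, including $m=0$, we use the eigenvectors of Lemma \ref{lem:spec} to define
\[
a_j(t)=\int f_t(z+\sqrt t\,x)\,w_j(x)\,dx .
\]
By \eqref{eq:adj} and \eqref{eq:eig}, $ta_j'=\lambda_j(\beta m)a_j$. Since $w_j$ annihilates affine functions, and $(w_j)$ is complete in $\cX^0$,
\begin{equation}\label{eq:modes}
a_j(t)=c_j\,t^{\lambda_j(\beta m)},\qquad |a_j(t)|\le C_jN(t),\qquad N\equiv0\ \text{ if all }c_j=0 .
\end{equation}

\begin{lemma}\label{lem:liouville}
Let $\rho\in\cS$ have mass $m$, and let $\theta<\min\{1,\lambda(\beta m)\}$. If an adjoint solution along $\rho$ on $(0,\infty)$ satisfies $N(t)=O(t^\theta)$ as $t\to\infty$, then $N\equiv0$.
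\end{lemma}

\begin{proof}
Otherwise $N(t)>0$ for large $t$, by \eqref{eq:crude}. Take $\theta<\theta'<\min\{1,\lambda(\beta m)\}$. Choose $t_n\ge n$ at which $t^{-\theta'}N(t)$ is at least half its supremum on $[n,\infty)$, and apply Lemma \ref{lem:compact}. Since $t_n\to\infty$, the rescaled traces converge vaguely to $0$ or to some $m\delta_z$. By Lemma \ref{lem:dirac}, the limit density is a point source solution of mass $0$ or $m$. The limit adjoint solution satisfies $N(t)\le2t^{\theta'}$ for $t\ge1$. So all $c_j$ vanish in \eqref{eq:modes}, which contradicts $N(1)\ge1/2$.
\end{proof}

For rescalings at small times we use the following observation. Let $\mu\in\cP$, $t_n\to0$ and $x_n\in\R^d$. Then
\begin{equation}\label{eq:zoom}
\text{every vague limit of the rescalings of $\mu$ at $(t_n,x_n)$ has the form $\mu(\{x\})\,\delta_z$}
\end{equation}
for some $x,z\in\R^d$. Indeed, if the limit is not zero, then $(x_n)$ is bounded, and we may assume $x_n\to x$. For each $R$, the set $\{y\ne x:|y-x_n|\le R\sqrt{t_n}\}$ then has $\mu$-measure tending to zero.

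\subsection{Decay of the Hessian}

\begin{proposition}\label{prop:decay}
Consider the inequality
\begin{equation}\label{eq:decay}
N(t)\le C(t/s)^\theta N(s),\qquad 0<t\le s,
\end{equation}
for all adjoint solutions on $(0,s]$ along $\rho\in\cS$.

{\rm(i)} Let $0\le\theta_*<1$, and suppose that $\lambda(\beta m)>\theta_*$ for all $m\in[0,1]$. Then there are $\theta>\theta_*$ and $C$ such that \eqref{eq:decay} holds for all $\rho,t,s$.

{\rm(ii)} Let $\mu\in\cP$, $T_0>0$ and $\theta<\lambda_\mu$. There is $C$, depending also on $\mu,T_0,\theta$, such that \eqref{eq:decay} holds whenever $\rho_0\in\cP$ and $\W_1(\rho_0,\mu)^2\le t\le s\le T_0$.
\end{proposition}

\begin{proof}
Put $\theta_n=\theta_*+1/n$ in case (i), and $\theta_n=\theta$ in case (ii). If the claim fails, there are $\rho^n$, $f^n$ and admissible times $s_n\le T_n$ such that
\[
s_n^{-\theta_n}N_n(s_n)>n\,T_n^{-\theta_n}N_n(T_n).
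\]
Choose $t_n\in[s_n,T_n]$ at which $t^{-\theta_n}N_n(t)$ is at least half its supremum on this interval. By \eqref{eq:crude}, $T_n/t_n\to\infty$. Lemma \ref{lem:compact} yields a limit density $\rho\in\cS$, of some mass $m$, and an adjoint solution with $N(1)\ge1/2$ and $N(t)\le2t^{\lim\theta_n}$ for $t\ge1$. In case (i) this contradicts Lemma \ref{lem:liouville}.

In case (ii) we have $t_n\to0$. Let $\nu_n$ and $\mu_n$ be the rescalings of $\rho^n_0$ and $\mu$. Then $\W_1(\nu_n,\mu_n)\le1$, so that
\[
\nu_n(|x|\le R)\le\mu_n(|x|\le2R)+1/R,
\]
and likewise with the two measures exchanged. Their vague limits therefore have the same mass. By \eqref{eq:zoom}, $m=\mu(\{x\})$ for some $x$. Hence $\theta<\min\{1,\lambda(\beta m)\}$, and Lemma \ref{lem:liouville} is again contradicted.
\end{proof}

Part (i) always applies with $\theta_*=0$. We fix an exponent $\theta_0\in(0,1/2)$ for which \eqref{eq:decay} holds on all of $\cS$. In particular $\int_0^TN(t)\,dt/t<\infty$. So \eqref{eq:duh} defines $f_0$, we have $f_t\to f_0$ uniformly, and \eqref{eq:taylor} extends to $s=0$ by Lemma \ref{lem:apriori}(ii). Comparing \eqref{eq:decay} with \eqref{eq:modes}, for a terminal value with $c_1\ne0$, also shows that $\lambda(\beta m)\ge\theta_0$ for all $m\in[0,1]$. Thus $\lambda_\mu>0$.

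\subsection{From the adjoint equation to the nonlinear flow}\label{sub:flow}

\begin{lemma}\label{lem:nonlinear}
Let $\nu_0,\nu_1\in Y$ be probability densities with $\|\nu_1-\nu_0\|_1\le\eta$ and $\W_1(\nu_0,\nu_1)\le\eta r$. Let $\rho^a$ be the solution with datum $(1-a)\nu_0+a\nu_1$. Suppose that, for some positive $\theta\ne1/2$, \eqref{eq:decay} holds along every $\rho^a$, $a\in[0,1]$, for $r^2\le t\le s\le T$. Then, with $\gamma=\min\{\theta,1/2\}$ and $\delta=\min\{1,r^2/T\}$,
\[
\|\rho^1_T-\rho^0_T\|_1\le C\eta\,\delta^\gamma,\qquad
\W_1(\rho_T^1,\rho^0_T)\le\W_1(\nu_0,\nu_1)+C\eta\sqrt T\,\delta^\gamma .
\]
The constant depends also on $\theta$ and on the constant in \eqref{eq:decay}.
\end{lemma}

\begin{proof}
Let $\varphi\in\cD$ be bounded, let $f^a$ be the adjoint solution along $\rho^a$, and put $\nu=\nu_1-\nu_0$. The map $a\mapsto\rho^a$ is Lipschitz into $C([0,T];Y)$. By \eqref{eq:taylor} with $s=0$,
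\[
\frac d{da}\langle\rho^a_T,\varphi\rangle=\langle\nu,f_0^a\rangle
=\langle e^{T\Delta}\nu,\varphi\rangle+\int_0^T\langle e^{t\Delta}\nu,A_{\rho^a_t}f_t^a\rangle\,dt.
\]
By \eqref{eq:heat}, $\|e^{t\Delta}\nu\|_1\le C\eta\min\{1,r/\sqrt t\}$. If $r^2\ge T/2$, the integral is at most $C\eta[\varphi]_T$ in absolute value, by \eqref{eq:layer} and \eqref{eq:decay} with exponent $\theta_0$. If $r^2<T/2$, we use the exponent $\theta$ on $[r^2,T/2]$ and the exponent $\theta_0$ on $(0,r^2]$. The integral is then bounded by
\[
C\eta[\varphi]_T\Big\{\Big(\frac{r^2}T\Big)^\theta\int_0^{r^2}\Big(\frac t{r^2}\Big)^{\theta_0}\frac{dt}t+\int_{r^2}^{T/2}\frac r{\sqrt t}\Big(\frac tT\Big)^\theta\frac{dt}t+\frac r{\sqrt T}\Big\}
\le C\eta[\varphi]_T\,\delta^\gamma .
\]
Integrate in $a$, and take the supremum over $\|\varphi\|_\infty\le1$, respectively over $\|\nabla\varphi\|_\infty\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:flow}]
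Existence is in Lemma \ref{lem:apriori}. Let $\rho,\rho'\in\cS$ have traces $\mu,\mu'\in\cP$. Apply Lemma \ref{lem:nonlinear} with $\nu_0=\rho_\eps$, $\nu_1=\rho'_\eps$, $\eta=2$ and $r=\W_1(\mu,\mu')+C\sqrt\eps$. By Lemma \ref{lem:apriori}(ii) and convexity, the whole segment lies within $\W_1$-distance $r$ of $\mu$. The hypothesis of the lemma is thus supplied by either part of Proposition \ref{prop:decay}. Letting $\eps\to0$ gives uniqueness and all the bounds in (i) and (ii). For the last assertion of (i), take $\theta_*=1/2$.

For (iii), Proposition \ref{prop:decay}(ii) applies along $S_t\mu$ at all times $0<t\le s\le T$. Since $\theta>1/2$, the bound
\[
\|\nabla e^{t\Delta}A_{\rho_t}f_t\|_\infty\le Ct^{-3/2}N(t)
\]
is integrable at zero. Hence $\nabla f_0-e^{T\Delta}\nabla\varphi$ is a uniform limit of bounded Lipschitz functions. By \eqref{eq:layer}, its supremum norm is at most $CT^{-1/2}[\varphi]_T\le C\|\nabla\varphi\|_\infty$. Finally, put $r=\W_1(\mu,\mu')$. By (ii) with $\gamma=1/2$, the right side of \eqref{eq:taylor} with $s=0$ is at most
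\[
C\|\nabla^2\varphi\|_\infty\int_0^Tt^{\theta-1}\min\{1,r^2/t\}\,dt\le C\|\nabla^2\varphi\|_\infty\,r^{2\theta}.\qedhere
\]
\end{proof}

\subsection{Sharpness of the exponent}
In this subsection we fix $T>0$ and $\mu\in\cP_2$ with $\lambda_\mu\le1/2$. All adjoint solutions are taken along $\rho_t=S_t\mu$. Constants may depend on $\mu$, $T$ and the exponents. We call $\theta\in(\lambda_\mu,1)$ \emph{nonresonant} if it differs from the countably many numbers $\lambda_j(\beta\mu(\{x\}))$.

\begin{lemma}\label{lem:three}
For nonresonant $\theta$ there is $C_\theta$ such that every adjoint solution on $(0,T']$, $T'\le T$, satisfies
\[
t^{-\theta}N(t)\le C_\theta\max\big\{s^{-\theta}N(s),\ T'^{-\theta}N(T')\big\},\qquad 0<s\le t\le T'.
\]
\end{lemma}

\begin{proof}
Suppose that the inequality fails with constant $n$ on $[s_n,T_n]$. Choose $t_n$ as in the proof of Proposition \ref{prop:decay}. Again $T_n/t_n\to\infty$, so that $t_n\to0$. By \eqref{eq:zoom} and Lemma \ref{lem:dirac}, the limit density in Lemma \ref{lem:compact} is a point source solution of mass $\mu(\{x\})$ for some $x$. We may assume $s_n/t_n\to\sigma\in[0,1]$. If $\sigma=0$, the limit satisfies $N(t)\le2t^\theta$ for all $t>0$, and nonresonance forces all $c_j=0$ in \eqref{eq:modes}. If $\sigma>0$, the limit satisfies $N(\sigma)=0$, and again all $c_j=0$. Both cases contradict $N(1)\ge1/2$.
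\end{proof}

Let $Y^1=\{h\in Y:\nabla h\in Y\}$. The formula $A_hf=\beta(K*h)\cdot\nabla f-\beta K*(h\nabla f)$ shows that $(h,f)\mapsto A_hf$ is bounded from $Y^1\times C_0^2$ to $C_0^1$. Hence $P_{t,s}:f_s\mapsto f_t$ is a bounded operator on $C_0^2$ for $0<t\le s$.

\begin{lemma}\label{lem:dense}
For $0<t\le T$, the range of $P_{t,T}$ is dense in $C_0^2$.
\end{lemma}

\begin{proof}
The nonlinearity in \eqref{eq:pde} is a bounded quadratic map from $Y^1$ to $Y$, and the heat semigroup is analytic on $Y$. Picard iteration for complex times in a sector therefore shows that $s\mapsto\rho_s\in Y^1$ is real analytic on $(0,\infty)$.

For $\varphi\in C_0^2$ and $z>0$, the function $F(\sigma)=P_{t+\sigma z,t+z}\varphi$ solves
\[
F(\sigma)=e^{(1-\sigma)z\Delta}\varphi+z\int_\sigma^1e^{(\sigma'-\sigma)z\Delta}A_{\rho_{t+\sigma'z}}F(\sigma')\,d\sigma',\qquad0\le\sigma\le1.
\]
The Picard series of this equation converges uniformly for $z$ in a complex neighborhood of any positive number. So $s\mapsto P_{t,s}\varphi$ is analytic on $(t,\infty)$.

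Let a continuous linear form $\ell$ vanish on the range of $P_{t,T}$. For $s\ge T$ we have $\ell(P_{t,s}\varphi)=\ell(P_{t,T}P_{T,s}\varphi)=0$. By analyticity this holds for all $s>t$. Letting $s\downarrow t$ gives $\ell(\varphi)=0$.
\end{proof}

\begin{lemma}\label{lem:generic}
For nonresonant $\theta$, the linear space $Z_\theta$ of terminal values $\varphi\in C_0^2$ at time $T$ for which $N(t)=O(t^\theta)$ as $t\to0$ is not dense in $C_0^2$.
\end{lemma}

\begin{proof}
Choose an atom $x_0$, of mass $m$, and a nonresonant $\theta'$ such that $\lambda:=\lambda(\beta m)<\theta'<\theta$. For $\varphi\in Z_\theta$, let $s\to0$ in Lemma \ref{lem:three} with exponent $\theta'$. This gives
\begin{equation}\label{eq:toogood}
N(t)\le C_{\theta'}(t/T')^{\theta'}N(T'),\qquad 0<t\le T'\le T.
\end{equation}
Suppose that $Z_\theta$ is dense. Then \eqref{eq:toogood} holds for every $\varphi\in C_0^2$. By Lemma \ref{lem:dense}, it holds for every terminal value in $C_0^2$ prescribed at any time $T'\le T$.

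Let $w=w_1$ be the first eigenvector for $b=\beta m$, and put
\[
F_t(x)=f_t(x_0+\sqrt t\,x),\qquad a(t)=\langle w,F_t\rangle,\qquad h_t(x)=t^{d/2}\rho_t(x_0+\sqrt t\,x)-mU_b(x).
\]
By \eqref{eq:adj} and \eqref{eq:eig}, $ta'=\lambda a-\langle w,A_{h_t}F_t\rangle$. By Lemmas \ref{lem:apriori} and \ref{lem:dirac}, $h_t$ is bounded in $Y$ and tends to zero locally uniformly as $t\to0$. Thus $|K|*|h_t|$ is bounded and tends to zero locally uniformly. Since $\int w=0$, the second bound in \eqref{eq:A} and dominated convergence give
\[
|ta'(t)-\lambda a(t)|\le\eps(t)N(t),
\]
where $\eps$ is nondecreasing, does not depend on $f$, and tends to zero with $t$.

Fix $\psi\in C_c^\infty$ with $\langle w,\psi\rangle=1$, and prescribe $F_{T'}=\psi$. By \eqref{eq:toogood}, $|a(t)|+N(t)\le C(t/T')^{\theta'}$, with $C$ independent of $T'$. Integrating $(t^{-\lambda}a)'$ over $(0,T')$, we obtain
\[
T'^{-\lambda}\le C\eps(T')\int_0^{T'}t^{-\lambda-1}(t/T')^{\theta'}dt=\frac{C\eps(T')}{\theta'-\lambda}\,T'^{-\lambda}.
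\]
This is false for small $T'$.
\end{proof}

\begin{proposition}\label{prop:lower}
For generic $\varphi\in C_0^2$, as $r\to0$,
\[
\sup_{\mu'\in B_r^2(\mu)}\langle S_T\mu'-S_T\mu,\varphi\rangle\ge r^{2\lambda_\mu+o(1)}.
\]
\end{proposition}

\begin{proof}
Take nonresonant $\theta_k\downarrow\lambda_\mu$, and let $\varphi$ lie outside the closures of all the $Z_{\theta_k}$. By Lemma \ref{lem:generic}, this is a generic condition. Fix $\theta=\theta_k$ and $\gamma\in(0,\lambda_\mu)$ with $2\theta-\gamma<1$. Constants may now depend on $\varphi$.

\emph{Step 1: a lower bound for $N$ at all small times.} Since $\varphi\notin Z_\theta$, there is $t_1$ with $t_1^{-\theta}N(t_1)>C_\theta T^{-\theta}N(T)$. Lemma \ref{lem:three} then gives $s^{-\theta}N(s)>T^{-\theta}N(T)>0$ for all $s\le t_1$. Applying the lemma once more,
\begin{equation}\label{eq:doubling}
N(s)\ge cs^\theta,\qquad N(t)\le C_\theta(t/s)^\theta N(s)\qquad(s\le t_1,\ s\le t\le T).
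\end{equation}

\emph{Step 2: an admissible perturbation.} Choose $x_s$ with $s|\nabla^2f_s(x_s)|\ge N(s)/2$. We claim that, for small $s$,
\begin{equation}\label{eq:mass}
\rho_s(x)\ge cs^{-d/2}\qquad\text{if }|x-x_s|\le\sqrt s.
\end{equation}
By \eqref{eq:doubling}, Lemma \ref{lem:compact} applies to every sequence $s_n\to0$. The limit density is a point source solution, by \eqref{eq:zoom}. Its mass is not zero, by Lemma \ref{lem:liouville}, since $\theta<1=\lambda(0)$. So it is positive everywhere, and \eqref{eq:mass} follows.

By \eqref{eq:crude} and \eqref{eq:doubling}, $s^{3/2}\|\nabla^3f_s\|_\infty\le CN(s)$. Hence there is a unit vector $e$ such that $s|\partial_e^2f_s|\ge N(s)/4$ on $|x-x_s|\le c_1\sqrt s$, with $c_1\le1$ independent of $s$. Fix a smooth probability density $\zeta$ supported in $|x|\le c_1$, and put
\[
h(x)=\pm s^{-d/2}(\partial_e^2\zeta)\big((x-x_s)/\sqrt s\big).
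\]
With the right sign, $\langle h,f_s\rangle\ge N(s)/4$. By \eqref{eq:mass}, $\nu=\rho_s+\eta h$ is a probability density for all $0\le\eta\le\eta_0$, with $\eta_0>0$ independent of $s$. Moreover,
\[
\|\nu-\rho_s\|_1\le C\eta,\qquad\W_1(\nu,\rho_s)\le C\eta\sqrt s,\qquad \W_2(\nu,\mu)\le C_1\sqrt s=:r,
\]
the last bound by Lemma \ref{lem:apriori}(ii).

\emph{Step 3: the nonlinear error.} Lemma \ref{lem:nonlinear} and Proposition \ref{prop:decay}(ii) give
\[
\|S_{t-s}\nu-\rho_t\|_1\le C\eta(s/t)^\gamma,\qquad N(t)\le Ct^\gamma\qquad(s\le t\le T).
\]
By \eqref{eq:taylor},
\[
\langle S_{T-s}\nu-\rho_T,\varphi\rangle\ge c\eta s^\theta-C\eta^2\int_s^Tt^{\gamma-1}(s/t)^{2\gamma}dt\ge c\eta s^\theta-C\eta^2s^\gamma .
\]
By \eqref{eq:weak}, replacing $S_{T-s}\nu$ by $S_T\nu$ costs $O(s)$. Take $\eta=c's^{\theta-\gamma}$ with $c'$ small. For small $s$ we get
\[
\langle S_T\nu-S_T\mu,\varphi\rangle\ge cs^{2\theta-\gamma}=c''r^{2(2\theta-\gamma)}.
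\]
Finally, $2\theta-\gamma$ can be taken arbitrarily close to $\lambda_\mu$.
\end{proof}

\section{DRO sensitivity for the Keller--Segel model and for log gases}\label{sec:appl}

It remains to compare $\lambda(b)$ with $1/2$. We write $U=U_b=e^{-\Psi}$.

\subsection{The plane}
For $b<0$, the spectral gap of the linearized equation goes back to \cite{CD}. The proof below treats both signs of $b$ at once, using the basic identity behind H\"ormander's $L^2$ estimates \cite{Ho}.

\begin{proposition}\label{prop:plane}
If $d=2$ and $b>-4$, then $\lambda(b)>1/2$.
\end{proposition}

\begin{proof}
Identify vector fields with complex functions, so that $2\partial j=\dv j+i\curl j$. Let $j=Uv$ be smooth with compact support. Two integrations by parts give
\[
\int\frac{(\dv j)^2+(\curl j)^2}U=4\int|\bar\partial v|^2U+\int\Delta\Psi\,|v|^2U .
\]
Since $-\Delta g=2\pi\delta_0$, we have $\Delta\Psi=1-2\pi bU$ and
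\[
\langle\dv j,g*\dv j\rangle+\langle\curl j,g*\curl j\rangle=2\pi\int|v|^2U^2.
\]
The terms containing $b$ cancel, and we obtain
\begin{equation}\label{eq:horm}
\cH(\dv j)+\cH(\curl j)=\int|v|^2U+4\int|\bar\partial v|^2U.
\end{equation}

Use polar coordinates $(r,\vartheta)$. Angular Fourier modes are orthogonal for both $\cH$ and $\|\cdot\|_{-1}$. Let $w=\omega(r)\cos k\vartheta$ with $\omega\in C_c^\infty(0,\infty)$ and $\int w=0$, and set
\[
j=e^{-i(k-1)\vartheta}\,r^{k-1}\int_r^\infty s^{1-k}\omega(s)\,ds .
\]
Near the origin, $j$ is a multiple of $\bar z^{k-1}$ if $k\ge1$, and it vanishes if $k=0$. So $j$ is smooth with compact support. We have $-\dv j=w$ and $\curl j=\omega(r)\sin k\vartheta$. In particular, $\|w\|_{-1}^2\le\int|v|^2U$. For $k=0$, \eqref{eq:horm} gives $\cH(w)\ge\|w\|_{-1}^2$. For $k\ge1$, $\curl j$ is a rotation of $w$, so that
\begin{equation}\label{eq:modek}
2\cH(w)=\int|v|^2U+4\int|\bar\partial v|^2U\ge\|w\|_{-1}^2+4\int|\bar\partial v|^2U.
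\end{equation}
By density and rotation invariance,
\begin{equation}\label{eq:half}
\cH(w)\ge\tfrac12\|w\|_{-1}^2,\qquad w\in\cX.
\end{equation}
This is the inequality used in Lemma \ref{lem:spec}.

Suppose that $\lambda(b)=1/2$. The corresponding eigenspace in $\cX^0$ is invariant under rotations and reflections. It thus contains some $w=\omega(r)\cos k\vartheta\ne0$, and necessarily $k\ge1$. Approximate $w$ in $\cX$ by functions of the above type. By \eqref{eq:modek}, the associated fields $v_n$ are bounded in $L^2(U)$, and $\bar\partial v_n\to0$. A weak limit $v$ is an entire function of the form $V(r)e^{-i(k-1)\vartheta}$, hence a constant. Then $w=-v\cdot\nabla U$, and $\int xw=0$ forces $v=0$. This is a contradiction.
\end{proof}

Theorems \ref{th:flow} and \ref{th:main}, together with \eqref{eq:linphi}, now give the following.

\begin{corollary}\label{cor:plane}
Let $d=2$ and $\beta>-4$. There is $C=C(\beta)$ such that, for all $\mu,\mu'\in\cP$ and all $T>0$,
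\[
\W_1(S_T\mu',S_T\mu)+\sqrt T\,\|S_T\mu'-S_T\mu\|_1\le C\,\W_1(\mu',\mu).
\]
Under Assumption \ref{ass:phi}, formula \eqref{eq:formula} holds at every $\mu\in\cP_2$, and the sensitivity is at most $C\|\partial_x\delta_\mu\phi(S_T\mu,\cdot)\|_\infty$.
\end{corollary}

The range of $\beta$ cannot be enlarged. For $\beta\le-4$, \eqref{eq:moment} rules out a solution with densities starting from a point mass.

\subsection{Dimension three and higher}

\begin{proposition}\label{prop:high}
Let $d\ge3$ and $b\ge0$. There is $C_d$, depending only on $d$, such that
\[
1-C_d\,b\ \le\ \lambda(b)\ \le\ \frac12+\frac{2d(d+2)-(d-2)b}{2(d+2)(2d+b)},
\qquad\text{and}\qquad
\lambda(b)\le\frac{C_d}{\log b}\quad\text{for }b\ge16.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:moment}, $V:=\int|x|^2U=2d+b$. We have $\nabla^2\Psi=\frac12I+b\,\nabla^2g*U$, where
\[
\nabla^2g(z)=\frac{2e\otimes e-I}{|z|^2},\qquad e=\frac z{|z|},
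\]
is locally integrable. Every $w\in\cX^0$ has the form $-\dv(U\nabla F)$, with $\int\nabla F\,U=0$ and $\|w\|_{-1}^2=\int|\nabla F|^2U$. Bochner's formula (see \cite{BGL}) reads
\begin{equation}\label{eq:bochner}
\int\frac{w^2}U=\int\Big({\rm tr}\,(\nabla^2F)^2+\nabla F\cdot\nabla^2\Psi\,\nabla F\Big)U.
\end{equation}

\emph{Step 1: the lower bound.} By Lemma \ref{lem:apriori}(i), $\|U\|_\infty$ is bounded in terms of $d$ only. Hence $\nabla^2\Psi\ge\alpha I$ with $\alpha=\frac12(1-C_db)$. If $\alpha>0$, the Bakry--\'Emery Poincar\'e inequality applied to each $\partial_iF$, together with \eqref{eq:bochner}, gives $\cH(w)\ge\int w^2/U\ge2\alpha\|w\|_{-1}^2$.

\emph{Step 2: a quadratic test function.} Take $\nabla F=Qx$, where $Q$ is symmetric, ${\rm tr}\,Q=0$ and ${\rm tr}\,Q^2=1$. Then $\|w\|_{-1}^2=V/d$, and
\[
\langle w,g*w\rangle=-\iint Qx\cdot\nabla^2g(x-y)\,Qy\ U(x)U(y).
\]
Add $b$ times this identity to \eqref{eq:bochner} and symmetrize in $x,y$. Under $U\otimes U$, the direction $e$ of $x-y$ is uniform on the sphere. Therefore
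\[
\cH(w)=1+\frac V{2d}+\frac b2\,\E\big[2(e\cdot Qe)^2-|Qe|^2\big]
=1+\frac V{2d}+\frac b2\Big(\frac4{d(d+2)}-\frac1d\Big).
\]
Dividing by $V/d$ gives the first upper bound.

\emph{Step 3: oscillating test functions.} Let $b\ge16$. Integration by parts gives
\[
\int|x|^2\Delta\Psi\,U=\int|x|^2|\nabla\Psi|^2U-2d\ge-2d.
\]
Since $\Delta\Psi=d/2-b(d-2)\,|\cdot|^{-2}*U$, it follows that
\begin{equation}\label{eq:energy}
\iint\frac{|x||y|}{|x-y|^2}U(x)U(y)\le\iint\frac{|x|^2}{|x-y|^2}U(x)U(y)\le\frac{dV/2+2d}{b(d-2)}\le C_d.
\end{equation}
Use cylindrical coordinates $x=(r\cos\vartheta,r\sin\vartheta,z)$, with primes for $y$. Define $q\in(0,1]$ by $q+1/q=(r^2+r'^2+|z-z'|^2)/(rr')$. Then
\[
|x-y|^2=\frac{rr'}q\,\big|1-qe^{i(\vartheta-\vartheta')}\big|^2,\qquad
g(x-y)=-\frac12\log\frac{rr'}q+\sum_{k\ge1}\frac{q^k}k\cos k(\vartheta-\vartheta').
\]
The angular average of $rr'/|x-y|^2$ is $q/(1-q^2)$. Put $M_k=\iint q^k\,U(x)U(y)$. Since $\sum_{k\ge1}q^k\le2q/(1-q^2)$, \eqref{eq:energy} gives $\sum_kM_k\le C_d$. Hence there is an integer $k$ with $2\le k\le b^{1/4}$ and $kM_k\le C_d/\log b$.

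The function $w=U\cos k\vartheta$ belongs to $\cX^0$, and $\cH(w)=\frac12+\frac{bM_k}{4k}$. Testing against $F=r^2\cos k\vartheta$ gives
\[
\|w\|_{-1}^2\ge\frac V{d(4+k^2)}\ge\frac b{2dk^2}.
\]
Therefore $\lambda(b)\le dk^2/b+\frac d2kM_k\le C_d/\log b$.
\end{proof}

Combining this with Theorem \ref{th:main}, we obtain both regimes.

\begin{corollary}\label{cor:high}
Let $d\ge3$, $\beta\ge0$, $T>0$ and $\mu\in\cP_2$, and let $m=\max_x\mu(\{x\})$.

{\rm(i)} There is $c_d>0$ such that, if $\beta m<c_d$, formula \eqref{eq:formula} holds for every criterion satisfying Assumption \ref{ass:phi}. This covers all laws without atoms, for every $\beta\ge0$.

{\rm(ii)} If $\beta m>2d(d+2)/(d-2)$, then $\lambda_\mu<1/2$ and $\lambda_\mu\le C_d/\log(\beta m)$. The map $S_T$ is not Lipschitz at $\mu$ for $\W_1$. For generic $\varphi\in C_0^2$, the criterion $\langle\cdot,\varphi\rangle$ has infinite DRO sensitivity at $\mu$.
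\end{corollary}

\begin{remark}
The second regime has a counterpart for smooth coefficients. Let $d\ge3$ and $\beta>2d(d+2)/(d-2)$, and let $S^\delta$ be the flow with kernel $K_\delta(x)=x/(\delta^2+|x|^2)$. This model satisfies the assumptions of \cite{FFGT}. Since $|K_\delta|\le|K|$ and $\dv K_\delta\ge0$, the bounds of Lemma \ref{lem:apriori} hold uniformly in $\delta$. By compactness and the uniqueness in Theorem \ref{th:flow}, $S^\delta_1\mu\to S_1\mu$ narrowly as $\delta\to0$. As $\W_1$ is lower semicontinuous and $S_1$ is not Lipschitz, the $\W_1$-Lipschitz constant of $S_1^\delta$ tends to infinity. By scaling, this constant equals that of $S^1_T$ with $T=\delta^{-2}$. Thus, for the fixed smooth kernel $K_1$, the Lipschitz constant of the flow tends to infinity with the horizon.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Ar} D.~G. Aronson, \emph{Non-negative solutions of linear parabolic equations}, Ann. Scuola Norm. Sup. Pisa \textbf{22} (1968).

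\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux, \emph{Analysis and geometry of Markov diffusion operators}, Springer, 2014.

\bibitem{BDOW} D.~Bartl, S.~Drapeau, J.~Ob\l\'oj and J.~Wiesel, \emph{Sensitivity analysis of Wasserstein distributionally robust optimization problems}, Proc. R. Soc. A \textbf{477} (2021).

\bibitem{BM} J.~Bedrossian and N.~Masmoudi, \emph{Existence, uniqueness and Lipschitz dependence for Patlak--Keller--Segel and Navier--Stokes in $\R^2$ with measure-valued initial data}, Arch. Ration. Mech. Anal. \textbf{214} (2014); arXiv:1205.1551.

\bibitem{BlM} J.~Blanchet and K.~Murthy, \emph{Quantifying distributional model risk via optimal transport}, Math. Oper. Res. \textbf{44} (2019).

\bibitem{BLPR} R.~Buckdahn, J.~Li, S.~Peng and C.~Rainer, \emph{Mean-field stochastic differential equations and associated PDEs}, Ann. Probab. \textbf{45} (2017).

\bibitem{CD} J.~F. Campos and J.~Dolbeault, \emph{Asymptotic estimates for the parabolic-elliptic Keller--Segel model in the plane}, Comm. Partial Differential Equations \textbf{39} (2014).

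\bibitem{FFGT} F.~de Feo, S.~Federico, F.~Gozzi and N.~Touzi, \emph{Sensitivity of functionals of McKean--Vlasov SDE's with respect to the initial distribution}, arXiv preprint, December 2024.

\bibitem{EK} P.~Mohajerin Esfahani and D.~Kuhn, \emph{Data-driven distributionally robust optimization using the Wasserstein metric: performance guarantees and tractable reformulations}, Math. Program. \textbf{171} (2018).

\bibitem{FT} N.~Fournier and Y.~Tardy, \emph{A simple proof of non-explosion for measure solutions of the Keller--Segel equation}, Kinet. Relat. Models \textbf{16} (2023).

\bibitem{GG} I.~Gallagher and Th.~Gallay, \emph{Uniqueness for the two-dimensional Navier--Stokes equation with a measure as initial vorticity}, Math. Ann. \textbf{332} (2005); arXiv:math/0406297.

\bibitem{GW} Th.~Gallay and C.~E. Wayne, \emph{Global stability of vortex solutions of the two-dimensional Navier--Stokes equation}, Comm. Math. Phys. \textbf{255} (2005); arXiv:math/0402449.

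\bibitem{Ho} L.~H\"ormander, \emph{$L^2$ estimates and existence theorems for the $\bar\partial$ operator}, Acta Math. \textbf{113} (1965).

\bibitem{Nash} J.~Nash, \emph{Continuity of solutions of parabolic and elliptic equations}, Amer. J. Math. \textbf{80} (1958).

\bibitem{RS} M.~Rosenzweig and S.~Serfaty, \emph{Global-in-time mean-field convergence for singular Riesz-type diffusive flows}, Ann. Appl. Probab. \textbf{33} (2023).

\bibitem{Sch} S.~Schochet, \emph{The weak vorticity formulation of the 2-D Euler equations and concentration-cancellation}, Comm. Partial Differential Equations \textbf{20} (1995).

\bibitem{Si83} L.~Simon, \emph{Asymptotics for a class of non-linear evolution equations, with applications to geometric problems}, Ann. of Math. \textbf{118} (1983).

\bibitem{Si97} L.~Simon, \emph{Schauder estimates by scaling}, Calc. Var. Partial Differential Equations \textbf{5} (1997).

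\bibitem{Wang} F.-Y. Wang, \emph{Derivative formula for singular McKean--Vlasov SDEs}, Commun. Pure Appl. Anal. \textbf{22} (2023).

\bibitem{Wei} D.~Wei, \emph{Global well-posedness and blow-up for the 2-D Patlak--Keller--Segel equation}, J. Funct. Anal. \textbf{274} (2018).

\end{thebibliography}

\end{document}
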